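# A Short Proof of the Greedy Guarantee for Byte-Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte-Pair Encoding (BPE) learns a vocabulary by repeatedly merging a most frequent pair of adjacent tokens. Zouhar et al. (2023) showed, through two notions of submodularity, that it attains a fraction $\frac{1}{\sigma}(1-e^{-\sigma})$ of the optimal compression utility, where $\sigma$ is the total backward curvature. We prove this theorem using neither notion. The proof rests on one elementary fact: equal substrings that begin and end at token boundaries are tokenized equally.

The same fact and a pigeonhole count let us replace $\sigma$ by $\min(\sigma,2)$. This gives a one-page proof of the tight ratio $\frac12(1-e^{-2})\approx 0.43$, recently obtained by Baliga et al. (2026).

## 1 Introduction

BPE began as a compression method (Gage, 1994) and became a standard tokenizer after Sennrich et al. (2016) applied it to machine translation. Its training procedure is greedy, and an early merge can destroy pairs that a better vocabulary would have used. Zouhar et al. (2023) bounded this loss: greedy training saves at least $\frac1\sigma(1-e^{-\sigma})$ times as many symbols as an optimal merge sequence of the same length. Their proof shows that compression utility is submodular on valid merge sequences and introduces a second, hierarchical, submodularity. It combines the two in an averaging lemma and ends with the curvature recurrence of Zhang et al. (2016).

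Later work gave guarantees that do not involve $\sigma$. Kozma and Voderholzer (2026) placed the worst-case ratio between $\frac13$ and $\frac12(1-e^{-2})$, and Baliga et al. (2026) proved that the upper value is correct. Their proof builds an auxiliary "shadow" run, bounds its disagreement with the real run, and describes it as a matching process. It then proves a rigidity lemma for that process and counts windows between the shadow's single letters. The result implies the curvature theorem when $\sigma\ge2$, but not when $\sigma<2$.

We prove the curvature theorem for every $\sigma$, replacing both submodularity properties and the averaging lemma by one observation (§3). If any future merge makes $r$ replacements, then the current tokenization already contains $r$ disjoint occurrences of one pair. We then recover the tight constant, replacing the shadow run and its lemmas by the fact that two majorities intersect (§4). The proof of the curvature theorem does not depend on §4, and no cited result is used without proof.

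## 2 Formalizing BPE Training

### 2.1 A Worked Example

Take the string $abcdabcd$ and merge $b$ with $c$. The tokens are now

$$a\;\;[bc]\;\;d\;\;a\;\;[bc]\;\;d .$$

Suppose we go on to merge $[bc]$ with $d$, and then $a$ with the result. The last merge makes two replacements. It cannot be performed yet, because one of its constituents does not exist. Its gain is nevertheless visible already, since both copies of $abcd$ begin with the pair $(a,[bc])$. Proposition 3.2 shows that this always happens.

### 2.2 Merges

We use the model of Zouhar et al. (2023).

**Definition 2.1.** A **merge** over a finite alphabet $\Sigma$ is a letter or a pair $[\alpha,\beta]$ of merges, called its **constituents**. Its **yield** is the string obtained by dropping the brackets. A merge sequence is **valid** if each entry is a pair, each of whose constituents is a letter or an earlier entry.

Fix a string $x$ of length $N\ge2$. A **tokenization** of $x$ is a list of merges, called **tokens**, whose yields concatenate to $x$. Each token covers an interval of $x$, its **span**. The endpoints of the spans are the **boundaries**.

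To **apply** $[\alpha,\beta]$, scan the tokens from left to right and replace each adjacent pair $\alpha,\beta$ by the token $[\alpha,\beta]$, using no token twice. Thus $[a,a]$ turns $aaa$ into $[a,a]\,a$. Applying a letter does nothing. Every replacement deletes one boundary and creates none. We write $\mathrm{Apply}_{\boldsymbol\mu}(x)$ for the result of applying the entries of $\boldsymbol\mu$ in order, starting from the letters of $x$.

**Definition 2.2.** For a tokenization $t$, let $g(t)$ be the largest number of pairwise disjoint occurrences in $t$ of one pair of adjacent tokens. If $t$ is a single token, $g(t)=0$.

The scan replaces as many disjoint occurrences of its pair as possible. For $\alpha\ne\beta$, no two occurrences overlap. For $\alpha=\beta$, it makes $\lfloor \ell/2\rfloor$ replacements in each maximal run of $\ell$ copies of $\alpha$. So $g(t)$ is also the most replacements that one merge can make on $t$.

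### 2.3 The Optimization Problem

**Definition 2.3.** The **compression utility** of $\boldsymbol\mu$ is its total number of replacements,

$$\kappa(\boldsymbol\mu)=N-|\mathrm{Apply}_{\boldsymbol\mu}(x)| .$$

The **gain** of $\boldsymbol\nu$ after $\boldsymbol\mu$ is $\kappa(\boldsymbol\nu\mid\boldsymbol\mu)=\kappa(\boldsymbol\mu\boldsymbol\nu)-\kappa(\boldsymbol\mu)$.

Fix a merge count $M\ge1$. Let $\boldsymbol\mu^\star$ be any valid sequence of length $M$ with maximum utility, and write $U=\kappa(\boldsymbol\mu^\star)$. Since $N\ge2$, we have $U\ge1$.

## 3 A Short Analysis of Greedy BPE

### 3.1 Properties of Tokenizations

The first property is known (Berglund and van der Merwe, 2023, Lemma 2; Baliga et al., 2026, Lemma 5).

**Proposition 3.1 (Isolation).** *Let $y$ be the substring of $x$ between two boundaries of $\mathrm{Apply}_{\boldsymbol\mu}(x)$. The tokens between these boundaries are $\mathrm{Apply}_{\boldsymbol\mu}(y)$. In particular, they do not depend on where $y$ occurs.*

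*Proof.* Boundaries are never created, so both were present throughout and no replacement crossed either. Each scan therefore reaches the first token of $y$ without having used it, and does not join the last token of $y$ to its successor. It thus acts on the tokens of $y$ as it would if they stood alone. The claim follows by induction on $|\boldsymbol\mu|$. ∎

**Proposition 3.2.** *For all merge sequences $\boldsymbol\mu$ and $\boldsymbol\nu$,*

$$\kappa(\boldsymbol\nu\mid\boldsymbol\mu)\le|\boldsymbol\nu|\cdot g(t),\qquad\text{where } t=\mathrm{Apply}_{\boldsymbol\mu}(x).$$

*Proof.* Apply $\boldsymbol\nu$ to $t$, and consider a step that makes $r\ge1$ replacements. The $r$ new tokens have disjoint spans, all spelling the same string. Each span begins and ends at a boundary of $t$. It also has a boundary of $t$ inside it, namely the one this step deletes.

By isolation, $t$ divides all $r$ spans into the same list of at least two tokens. The first two tokens of that list give $r$ disjoint occurrences of one pair, so $r\le g(t)$. Now sum over the steps. ∎

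The closest earlier statements are in Baliga et al. (2026). Their Lemma 3 covers the case of empty $\boldsymbol\mu$, and their Lemma 4 is the device of finding one pair in many disjoint spans. Their Lemma 2, a fact familiar from Re-Pair (Larsson and Moffat, 2000), says that $g$ cannot increase when every merge creates a fresh symbol.

Proposition 3.2 requires neither freshness nor validity. This is useful because $\boldsymbol\mu^\star$ may repeat merges that the greedy algorithm has already made. Repeats also obstruct the original route. On $abc$, the valid sequence $\langle[a,b],[a,b],[[a,b],c]\rangle$ has gains $1,0,1$, whereas hierarchical submodularity as stated requires the second gain to be at least the third.

**Definition 3.3.** The **total backward curvature** with respect to $\boldsymbol\mu^\star$ is

$$\sigma=\max_{|\boldsymbol\mu|\le M,\ \kappa(\boldsymbol\mu)>0}\left\{1-\frac{\kappa(\boldsymbol\mu\boldsymbol\mu^\star)-\kappa(\boldsymbol\mu^\star)}{\kappa(\boldsymbol\mu)}\right\}.$$

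Clearing the denominator gives

$$U\le\sigma\,\kappa(\boldsymbol\mu)+\kappa(\boldsymbol\mu^\star\mid\boldsymbol\mu)\tag{1}$$

for every $\boldsymbol\mu$ in the range of the maximum. For empty $\boldsymbol\mu$, (1) holds with equality.

The theorem divides by $\sigma$, so we check that $\sigma\ge1$. Let $\nu$ be the first entry of $\boldsymbol\mu^\star$ that makes a replacement. The earlier entries match no pair in $x$. None has $\nu$ as a constituent, since validity would then place $\nu$ earlier still. So neither they nor $\nu$ match a pair in $\mathrm{Apply}_{\langle\nu\rangle}(x)$. Hence $\kappa(\langle\nu\rangle\boldsymbol\mu^\star)=U$, and $\boldsymbol\mu=\langle\nu\rangle$ gives the value $1$.

### 3.2 The Greedy Guarantee

In each of $M$ steps, the greedy algorithm applies a pair that makes the most replacements, breaking ties arbitrarily. If only one token remains, it appends any merge that keeps the sequence valid. Call its output $\boldsymbol\mu^\dagger$. Let $t_i$ and $G_i$ be the tokenization and the utility after $i$ steps. Then $G_0=0$, $G_1\ge1$, and

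$$G_{i+1}-G_i=g(t_i).\tag{2}$$

**Theorem 3.4** (Zouhar et al., 2023). *For every string $x$ of length at least two, every $M\ge1$, every optimal $\boldsymbol\mu^\star$ and every greedy output $\boldsymbol\mu^\dagger$,*

$$\frac{\kappa(\boldsymbol\mu^\dagger)}{\kappa(\boldsymbol\mu^\star)}\ge\frac1\sigma\left(1-e^{-\sigma}\right).$$

*Proof.* For $0\le i<M$, let $\boldsymbol\mu$ consist of the first $i$ greedy merges. By (1), Proposition 3.2 and (2),

$$U\le\sigma G_i+M\,g(t_i)=\sigma G_i+M(G_{i+1}-G_i).\tag{3}$$

This is the usual greedy recurrence. Its solution (Lemma A.1) is $G_M\ge\frac1\sigma(1-e^{-\sigma})\,U$. ∎

### 3.3 The Size of Total Backward Curvature

The curvature can be as small as $1$, as it is for $x=ab$ and $M=1$. It can also be arbitrarily large.

**Example 3.5.** Let $x=yy$, where $y=a_0a_1\cdots a_M$ has distinct letters. No pair occurs more than twice, so $U\le2M$ by Proposition 3.2. The sequence $\boldsymbol\mu^\star$ that builds $y$ from left to right attains $2M$.

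The prefix $\boldsymbol\mu=\langle[a_M,a_0]\rangle$ has utility $1$. It blocks the last replacement in the first copy of $y$ and every replacement in the second. Thus $\kappa(\boldsymbol\mu^\star\mid\boldsymbol\mu)=M-1$, and (1) gives $\sigma\ge M+1$.

Theorem 3.4 alone therefore gives no constant ratio.

## 4 A Curvature-Free Bound

We now show that (3) also holds with $2$ in place of $\sigma$. This is the *shadow inequality* of Baliga et al. (2026, Corollary 12). We follow their plan of charging all but $2G_i$ of the optimal replacements to repeated pairs in $t_i$. What is new is the choice of those replacements and the argument that they share a pair.

Fix any merge sequence $\boldsymbol\mu$, and let $t=\mathrm{Apply}_{\boldsymbol\mu}(x)$.

**Definition 4.1.** Give each letter of $x$ a left and a right **slot**. A slot is **marked** if $t$ has a boundary on that side of the letter. The **weight** of an interval $I$ with $|I|$ letters is

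$$w(I)=\#\{\text{marked slots of }I\}-|I| .$$

The interval is **heavy** if $w(I)\ge1$, that is, if more than half of its slots are marked.

Weight is additive, and a single letter has weight at most $1$. Each token of $t$ contains two marks, so $w(x)=2|t|-N=N-2\kappa(\boldsymbol\mu)$.

Keep the marks fixed and run $\boldsymbol\mu^\star$ on the original string $x$. Call a replacement **heavy** if both spans that it joins are heavy.

**Example 4.2.** For $x=abcabc$ and $\boldsymbol\mu=\langle[c,a]\rangle$, the letters have weights $1,1,0,0,1,1$. The sequence $\boldsymbol\mu^\star=\langle[a,b],[[a,b],c]\rangle$ makes four replacements. Two are heavy: those that form the first $ab$ and the second $abc$. Here $\kappa(\boldsymbol\mu)=g(t)=1$, so both propositions below hold with equality.

**Proposition 4.3.** *At least $U-2\kappa(\boldsymbol\mu)$ replacements of $\boldsymbol\mu^\star$ are heavy.*

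*Proof.* During the run of $\boldsymbol\mu^\star$, let $\Phi$ be the sum of $\min(w(I),1)$ over the spans $I$ of the current tokens. Initially $\Phi=N-2\kappa(\boldsymbol\mu)$. At the end there are $N-U$ tokens, so $\Phi\le N-U$.

A heavy replacement lowers $\Phi$ by exactly $1$. Any other replacement joins spans $A$ and $B$, in some order, with $w(B)\le0$. It does not lower $\Phi$, because

$$\min\big(w(A)+w(B),1\big)\ge\min\big(w(A),1\big)+w(B).$$

So the number of heavy replacements is at least $(N-2\kappa(\boldsymbol\mu))-(N-U)$. ∎

**Proposition 4.4.** *Each step of $\boldsymbol\mu^\star$ makes at most $g(t)$ heavy replacements.*

*Proof.* The heavy replacements of one step cover disjoint copies of the same string. Each joins a left span $A$ of $n$ letters to a right span $B$ of $m$ letters. Measure positions from the start of each copy, so that $A$ and $B$ meet at position $n$.

For each copy, let $b$ be the last boundary of $t$ at or before position $n$. We claim that two tokens of $t$ meet at $b$, that both lie inside the copy, and that they form the same pair in every copy. The proposition then follows from the definition of $g(t)$.

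Superimpose any two of the copies, possibly the same one twice. Call a position in $\{0,\dots,n+m\}$ **common** if it is a boundary of $t$ in both. Each copy marks at least $m+1$ of the $2m$ slots of $B$, so at least two slots are marked in both. Only one slot of $B$ touches position $n$. Hence there is a common position $q>n$. The same count for $A$ shows that the least common position $p$ satisfies $p<n$.

By isolation, the two copies carry the same tokens between $p$ and $q$. They therefore have the same $b$, and $p\le b\le n<q$. The claim follows once we show that $p<b$.

This is clear if $b=n$. If $b<n$, the last slot of $A$ is unmarked in both copies. The number of slots of $A$ marked in both is then at least

$$2(n+1)-(2n-1)=3 .$$

At most two slots touch any one position, so there are two common positions before $n$. Both are at most $b$, and hence $p<b$. ∎

**Theorem 4.5.** *In the setting of Theorem 3.4, let $c=\min(\sigma,2)$. Then*

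$$\frac{\kappa(\boldsymbol\mu^\dagger)}{\kappa(\boldsymbol\mu^\star)}\ge\frac1c\left(1-e^{-c}\right)\ge\frac12\left(1-e^{-2}\right).$$

*Proof.* Apply Propositions 4.3 and 4.4 to the first $i$ greedy merges. With (2), they give

$$U\le2G_i+M(G_{i+1}-G_i)\qquad(0\le i<M).\tag{4}$$

Now apply Lemma A.1 to (3) if $\sigma\le2$, and to (4) otherwise. The second inequality holds because $\frac1c(1-e^{-c})=\int_0^1e^{-cs}\,ds$ decreases in $c$. ∎

The two propositions use only that each step of $\boldsymbol\mu^\star$ replaces disjoint occurrences of one pair. So (4) also holds against the stronger optimum of Kozma and Voderholzer (2026), whose steps may leave occurrences unmerged. For $M\ge2$, the second part of Lemma A.1 then gives the ratio $\frac12\big(1-(1-\frac2M)^M\big)$, which is the bound in Theorem 13 of Baliga et al. (2026).

## 5 Conclusion

The curvature guarantee for BPE follows from isolation and the usual greedy recurrence. Copies of a future token have common boundaries in the current tokenization, and so they contain a common pair. Copies of an optimal token need not have common boundaries, but those formed by heavy replacements do. This is enough for the tight constant.

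## 6 Limitations

Both guarantees were known, and our contribution is their proofs. Like the theorem of Zouhar et al. (2023), they concern the number of symbols saved on the training string, with pairs ranked by non-overlapping counts. We do not treat trainers that count overlapping occurrences. We also do not reprove that $\frac12(1-e^{-2})$ is best possible (Kozma and Voderholzer, 2026), or the finer dependence on $M$ found by Baliga et al. (2026).

## A Proof of the Recurrence Bound

The following calculation is standard (Conforti and Cornuéjols, 1984; Zhang et al., 2016). We write it in terms of deficits, as Baliga et al. (2026) do. We allow $c>M$, because Example 3.5 shows that $\sigma$ can exceed $M$.

**Lemma A.1.** *Let $c,U>0$ and $0=G_0\le G_1\le\dots\le G_M$. Suppose that $U\le cG_i+M(G_{i+1}-G_i)$ for $0\le i<M$. Then*

$$G_M\ge\frac1c\left(1-e^{-c}\right)U .$$

*If $c\le M$, then $e^{-c}$ may be replaced by $(1-c/M)^M$.*

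*Proof.* The deficits $D_i=U-cG_i$ are non-increasing, $D_0=U$, and

$$D_{i+1}=D_i-c\,(G_{i+1}-G_i)\le\left(1-\frac cM\right)D_i .$$

The first claim says that $D_M\le e^{-c}U$. This is immediate if $D_M\le0$. Otherwise every $D_i$ is positive, so $D_{i+1}\le e^{-c/M}D_i$ for each $i$, and the claim follows.

If $c\le M$, the factor $1-c/M$ is non-negative, and iterating the displayed inequality gives $D_M\le(1-c/M)^M\,U$. ∎
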